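# The largest eigenvalue inclusion regions for the restarted Odir method at a prescribed convergence rate

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Chronopoulos and Kincaid found cones in the complex plane on which Odir($m$), or equivalently GMRES($m$), converges for every real normal matrix. Each cone covers half of a disc centred at the origin. We determine, to first order, how large such a region can be when every cycle must reduce the residual norm by the factor $e^{-\gamma}$. Let $G$ be compact and symmetric about the real axis, with connected complement and with $0$ in its interior. The least area of $G$ that must be omitted is $(\pi\ell^2+o(1))/\Lambda$ as $\Lambda\to\infty$, where $\Lambda=\log(m\min\{m,\log(1+1/\gamma)\})$ and $\ell$ is the distance from $0$ to the complement of $G$ in an explicit non-Euclidean norm. We prove the lower bound and construct regions that attain it. Exact arithmetic is assumed.

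KEY WORDS: Odir method; restarted GMRES; indefinite normal matrices; inclusion regions; lower bounds

## 1. INTRODUCTION

We study the iterative solution of

$$Ax=f \tag{1}$$

where $A$ is real, normal and non-singular. A cycle of the restarted method Odir($m$) [1] replaces the residual $r_0$ by the shortest vector $r_m=P(A)r_0$, where $P$ ranges over the real polynomials of degree at most $m$ with $P(0)=1$. In exact arithmetic this is a cycle of GMRES($m$) [2].

The iteration converges when the symmetric part of $A$ is definite [3]. Chronopoulos and Kincaid [4] used the weaker condition that this hold for some power $A^s$, $s\le m$. For normal matrices, the argument of their Theorem 2.2 gives *inclusion regions*: the method converges whenever the eigenvalues lie in $\{\operatorname{Re}z^s>0\}$ or in $\{\operatorname{Re}z^s<0\}$. Such a region covers half of any disc centred at the origin, however large $s$ is. Polynomials other than powers give further conditions [5]. Without normality, eigenvalues alone do not determine convergence [6].

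We ask how large an inclusion region can be, and how its size depends on the rate of convergence that it guarantees. Three earlier results are close to this question.

(i) Chen *et al.* [7] show that order $\theta^{-2}\kappa^{\pi/\theta}$ steps are needed for a fixed reduction on an annulus of radius ratio $\kappa$ with a sector of angle $\theta$ removed. If such a region omits only a fraction $\varepsilon$ of the disc, this number is at least $\exp(c\varepsilon^{-1}\log\varepsilon^{-1})$.

(ii) Nazarov, Polterovich and Sodin [8] determine, up to constants, the least area on which a harmonic function vanishing at the origin can be positive. When no rate is required, their work gives the order $1/\log m$ for the omitted area of a disc.

(iii) For a fixed rate, the same order follows from classical estimates of harmonic measure [9]; see also the pointwise Remez inequalities of Andrievskii [10].

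Here we find the dependence on the rate over its whole range, and the dependence on the shape of the set to be covered, with matching constants. The constructed regions omit part of a thin channel leading away from the origin. When very slow convergence is allowed, the channel has two widths in the ratio $2:1$, and only half of the wide part is lost. Because $A$ is real, the channel may also have to follow the real axis and then fork.

Throughout, $|E|$ is the area of $E$, $D(z,d)$ is an open disc, and *symmetric* sets are symmetric about the real axis. In Section 2 we state the main theorem and reduce it to a problem on polynomials. In Section 3 we prove the lower bound, and in Section 4 we construct the regions. Section 5 is a summary.

## 2. INCLUSION REGIONS

Let $\Omega\subset\mathbb C\setminus\{0\}$ be measurable and symmetric. For $\gamma>0$, we call $\Omega$ an *inclusion region of rate $\gamma$* for Odir($m$) if

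$$\|r_m\|_2\le e^{-\gamma}\|r_0\|_2 \tag{2}$$

for every real normal $A$, of any dimension, with spectrum in $\Omega$, and every real $r_0$. For $\gamma=0$ we require instead that Odir($m$) converge for all such $A$ and $r_0$. Let $a_G(m,\gamma)$ be the infimum of $|G\setminus\Omega|$ over these regions. Put

$$H=\log(1+1/\gamma),\qquad \Lambda=\log\big(m\min\{m,H\}\big), \tag{3}$$

with $H=\infty$ if $\gamma=0$. For $z=\alpha+\mathrm i\beta$ define the norm

$$N(z)=\min_{x\in\mathbb R}\big(|x|+\sqrt2\,|z-x|\big)=\begin{cases}|\alpha|+|\beta|,&|\beta|\le|\alpha|,\\ \sqrt2\,|z|,&|\beta|\ge|\alpha|.\end{cases} \tag{4}$$

**Theorem 2.1.** *Let $G$ be compact and symmetric, with connected complement and with $0$ in its interior. Let $\ell=\inf_{z\notin G}N(z)$. Then*

$$a_G(m,\gamma)=\frac{\pi\ell^2+o(1)}{\Lambda}\qquad\text{as }\Lambda\to\infty, \tag{5}$$

*uniformly in $m$ and $\gamma\ge0$.*

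The theorem follows from Theorems 3.1 and 4.1 below. For the unit disc $\ell=1$, and we obtain the following special cases.

**Corollary 2.1.** *As $m\to\infty$, the least fraction of a disc centred at the origin that an inclusion region must omit has the following asymptotic values.*

| Rate | Omitted fraction |
|---|---|
| $\gamma=m^{\nu}$, $0<\nu<1$ | $1/((1-\nu)\log m)$ |
| $\gamma>0$ fixed | $1/\log m$ |
| $\gamma=\exp(-m^{\nu})$, $0<\nu<1$ | $1/((1+\nu)\log m)$ |
| $0\le\gamma\le e^{-m}$ | $1/(2\log m)$ |

Thus, at a fixed positive rate, the restart length needed to cover all but a fraction $\varepsilon$ of the disc is $\exp((1+o(1))/\varepsilon)$. The annular sectors in (i) are not optimal, even in the order of the exponent.

*Remark 1*
The unit ball of $N$ is the convex hull of $\pm1$ and the disc $|z|\le1/\sqrt2$. For convex $G$ we therefore have

$$\ell=\min\{\operatorname{dist}(0,\mathbb R\setminus G),\ \sqrt2\operatorname{dist}(0,\mathbb C\setminus G)\}.$$

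The two terms correspond to one channel along the real axis and to a conjugate pair of straight channels. For the cross $([-5,5]\times[-1,1])\cup([-2,2]\times[-5,5])$, these terms are $5$ and $\sqrt{10}$, whereas $\ell=3$. An optimal channel runs from $0$ to $1$ and then forks towards $2\pm\mathrm i$.

We next pass from matrices to polynomials. Part (a) below is essentially the minimax theorem of Greenbaum and Gurvits [11] and Joubert [12].

**Proposition 1.** (a) *For $\gamma>0$, $\Omega$ is an inclusion region of rate $\gamma$ if and only if $|P|\le e^{-\gamma}$ on $\Omega$ for some real polynomial $P$ of degree at most $m$ with $P(0)=1$.*

(b) *If $\Omega$ is an inclusion region of rate $0$, then $\operatorname{Re}p\ge0$ on $\Omega$ for some non-zero real polynomial $p$ of degree at most $m$ with $p(0)=0$.*

*Proof*
A real normal matrix and a real unit vector determine a symmetric probability measure $\sigma$ on the spectrum, with

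$$\|P(A)r_0\|_2^2=\int|P|^2\,d\sigma,\qquad (r_0,A^jr_0)=\int\operatorname{Re}z^j\,d\sigma.$$

Every finitely supported symmetric probability measure arises in this way. Sufficiency in (a) is clear. Conversely, the minimax theorem applied to $\int|P|^2d\sigma$ gives a suitable $P$ on each finite symmetric subset of $\Omega$. Once the subset contains $m+1$ points, the suitable polynomials form a compact set. Hence one polynomial works on all of $\Omega$.

In (b), the convex hull of $\{(\operatorname{Re}z,\ldots,\operatorname{Re}z^m):z\in\Omega\}$ cannot contain $0$. Otherwise some $r_0\neq0$ would be orthogonal to $Ar_0,\ldots,A^mr_0$, and the iteration would never move. A separating linear functional supplies the coefficients of $p$. ∎

*Remark 2*
The lower bound in (5) also holds for the continued method COdir($m,k$) of [4], for every $k$, if (2) is required of each outer iteration. Its first outer iteration is a cycle of Odir($m$). If that cycle stagnates, no later outer iteration produces a new direction.

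## 3. THE LOWER BOUND

By scaling we assume $\ell=1$. Consider a sequence of parameters and inclusion regions such that, with $Z=G\setminus\Omega$,

$$\Lambda\to\infty,\qquad \Lambda|Z|\to a<\infty.$$

We must show that $a\ge\pi$. Take $p$ from Proposition 1, with $p=1-P$ when $\gamma>0$, and put

$$h=\log|p|,\qquad g=p'/p,\qquad q=1/g.$$

If $\gamma>0$, then $\gamma/(1+\gamma)\le|p|\le2$ on $\Omega$. In all cases there is therefore an interval $I$, of length at most $H+1\le\infty$, such that

$$\operatorname{Re}p\ge0\quad\text{and}\quad h\in I\qquad\text{almost everywhere on }\Omega. \tag{6}$$

Fix $0<\delta\le1/4$ and an integer $J\ge4/\delta^2$, and put $\eta=\delta/(12J)$. In this section $c$ and $C$ denote positive constants depending only on $\delta$ and $J$. We flatten the two corners of the unit ball of $N$ by setting

$$N_\delta(z)=\max\{N(z),(1+\delta)|\operatorname{Re}z|\},\qquad K(\rho)=\{N_\delta\le\rho\}.$$

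Then $|z|\le N_\delta(z)\le\sqrt2|z|$ and $K(1)\subset G$. Define

$$B(\rho)=\max_{K(\rho)}h,\qquad \rho_*=\frac1{8J},\qquad \rho_j=\frac jJ,\qquad T_j=B(\rho_j)-B(\rho_*)\quad(1\le j\le J).$$

We use the following result [8, Theorem 2.2]. If $u\not\equiv0$ is harmonic near the closure of a disc $D$ of radius $R$ and vanishes at its centre, then

$$|\{u>0\}\cap D|\ge\frac{c_0R^2}{\log\max\{3,\beta(u)\}},\qquad \beta(u)=\log\frac{\sup_D|u|}{\sup_{D/2}|u|}. \tag{7}$$

Here $c_0>0$ is absolute and $D/2$ is the concentric disc of half the radius.

**Proposition 2.** *For large $\Lambda$,*

$$\log(T_1+3)\ge\frac{c_0\Lambda}{4J^2(a+1)}, \tag{8}$$

$$\log(T_J/T_1)+\log\min\{T_J,H+1\}\le\Lambda+C. \tag{9}$$

*Proof*
Apply (7) to $u=-\operatorname{Re}p$ on $D=D(0,4\rho_*)\subset K(\rho_1)$. The Borel–Carathéodory inequality gives $e^{B(\rho_*)}\le2\sup_{D/2}|u|$, so $\beta(u)\le T_1+\log2$. Together with (6), this proves (8). In particular $T_1\to\infty$.

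Since $\deg p\le m$, we have $T_J\le Cm$. This proves (9) if $\gamma<1$, because then $H+1\le3H$.

If $\gamma\ge1$, then $H+1\le2$ and $\Lambda=\log(m/\gamma)+O(1)$. It suffices to show that $T_1\ge\gamma$. The subharmonic function $(\log|P|+\gamma)_+$ vanishes on $\Omega$ and equals $\gamma$ at $0$. Let $M\ge\gamma$ be its maximum on $|z|\le\rho_*$. Since $|Z|\to0$, the mean value inequality shows that its maximum on $|z|\le2\rho_*$ is eventually at least $4M$. The maxima of $|p|$ on these two discs are thus at most $2e^{M-\gamma}$ and at least $\frac12e^{4M-\gamma}$, respectively. Hence $T_1\ge3M-\log4\ge\gamma$. ∎

The next proposition shows that slow growth across a shell forces a loss of area there. Comparing growth and area shell by shell is an idea from [8]. To obtain exact constants, we apply the length–area method to a star of the inverse of $\log p$, as in the classical proof of Gross's star theorem [13].

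**Proposition 3.** *Let $\delta J\le j<J$ and let $\Lambda$ be large. There is a point $z_0\in K(\rho_j+3\eta)\setminus K(\rho_j+\eta)$ with the following property. Suppose that $\eta<d<1/J$ and $D(z_0,d+3\eta)\subset K(\rho_{j+1})$. Put*

$$Y=D(z_0,d+\eta)\setminus K(\rho_j),\qquad v=\frac{\pi(d-\eta)^2}{\log(CT_{j+1}/T_j)}.$$

*Then*

$$|Z\cap Y|\ge\frac v2-C\frac{T_{j+1}^{1/2}}{T_j}, \tag{10}$$

$$|Z\cap Y|\ge v-C(H+1)\frac{T_{j+1}}{T_j^2}. \tag{11}$$

*Proof*
*Step 1: choice of $z_0$.* Put $\rho=\rho_j+\eta$. The two-constants theorem in the ring between $K(\rho_*)$ and $K(\rho+\eta)$ gives

$$B(\rho+\eta)-B(\rho)\ge cT_j. \tag{12}$$

Call $z$ a *record point* if $|p(tz)|<|p(z)|$ for $0\le t<1$. Let $S$ be the Borel set of record points in $K(\rho+2\eta)$ at which $h>B(\rho)$. Let $d\mu=|g|^2\,dA$, where $dA$ is area measure.

Let $M(\theta)$ be the maximum of $(h-B(\rho))_+$ on the part of the ray $\arg z=\theta$ inside $K(\rho+2\eta)$. Apply the mean value inequality on a disc of radius $\eta/2$ about a point where $B(\rho+\eta)$ is attained. By (12), this gives $\int M(\theta)\,d\theta\ge cT_j$.

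On each ray, every value of $h$ between $B(\rho)$ and $B(\rho)+M(\theta)$ is first reached at a point of $S$. So $M(\theta)$ is at most the integral of $|g|$ over the part of that ray in $S$. Since $c\le|z|\le1$ on $S$, the Cauchy–Schwarz inequality yields

$$cT_j^2\le\mu(S)<\infty. \tag{13}$$

For $z_0\in S$ and $|\varphi|<\pi/2$, solve

$$\dot z=e^{\mathrm i\varphi}q(z),\qquad z(0)=z_0, \tag{14}$$

in the unit disc with the critical points of $p$ removed. Along a solution, $p(z(t))=p(z_0)\exp(te^{\mathrm i\varphi})$. For fixed $t$ and $\varphi$, the map $z_0\mapsto z(t)$ is analytic and injective where defined, with derivative $g(z_0)/g(z(t))$. Its image has area at most $\pi$. Integrating only where it is defined, we get

$$\int_S|q(z(t))|^2\,d\mu(z_0)\le\pi,\qquad\text{and so}\qquad\int_S|q(z(t))|\,d\mu(z_0)\le\sqrt{\pi\mu(S)}.$$

Let $L(z_0,\varphi)$ be the length of the part of the trajectory with $t\le t_0$. The $\mu$-average over $S$ of $\int L\,d\varphi$ is at most $\pi t_0\sqrt{\pi/\mu(S)}$. Take $t_0=cT_j$ with $c<1$ sufficiently small. By (13), we can choose a non-critical $z_0\in S$ with

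$$\int_{-\pi/2}^{\pi/2}L(z_0,\varphi)\,d\varphi\le\eta. \tag{15}$$

*Step 2: the trajectories are disjoint.* Let $[0,t_\varphi)$ be the maximal interval on which the solution of (14) stays in $D(z_0,d)$ and avoids critical points. On the open set

$$\Sigma=\{te^{\mathrm i\varphi}:|\varphi|<\pi/2,\ 0<t<t_\varphi\}$$

define $\psi(te^{\mathrm i\varphi})=z(t)$. This function is analytic and extends conformally to a neighbourhood of $0$. It satisfies $p(\psi(\zeta))=p(z_0)e^\zeta$ and $\psi'=q\circ\psi$. We claim that it is injective on $\Sigma$.

Suppose that $\psi(\zeta_1)=\psi(\zeta_2)$ with $\zeta_1\ne\zeta_2$. Then $\operatorname{Re}\zeta_1=\operatorname{Re}\zeta_2$, and we may assume $\operatorname{Im}\zeta_1<\operatorname{Im}\zeta_2$. Since $|p|$ increases strictly along the arcs $t\mapsto\psi(t\zeta_1)$ and $t\mapsto\psi(t\zeta_2)$, they are simple and meet only at equal values of $t$. They are distinct for small $t>0$. After rescaling $\zeta_1,\zeta_2$, we may assume that they first meet again at $t=1$.

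Going out along the first arc and back along the second gives a Jordan curve in $D(z_0,d)$. Along it, $\arg p$ changes by $\operatorname{Im}(\zeta_1-\zeta_2)<0$.

Near $z_0$, the left side of this curve is the image of the narrow wedge between $\zeta_1$ and $\zeta_2$. The points near $z_0$ with $h<h(z_0)$ therefore lie on its right. Because $z_0$ is a record point, the segment $[0,z_0)$ misses the curve and joins its right side to $0$. Also $0\notin D(z_0,d)$, since $|z_0|\ge\delta/\sqrt2>d$. Thus the curve is positively oriented, which contradicts the argument principle.

*Step 3: length and area.* Put $\tau=\eta t_0$ and

$$V=\{z\in D(z_0,d):h(z)>h(z_0),\ |g(z)|>\tau\}.$$

This set is disjoint from $K(\rho_j+\eta)$. For $|\varphi|\le\pi/2-\eta$, the growth of $h$ along (14) gives $t_\varphi\le t_1:=T_{j+1}/\sin\eta$. A trajectory can accumulate at a critical point only if $p(z_0)\exp(t_\varphi e^{\mathrm i\varphi})$ is a critical value. This happens for at most countably many $\varphi$. All the other trajectories have length at least $d$, so

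$$(\pi-2\eta)d\le\int_{|\varphi|\le\pi/2-\eta}\int_0^{t_\varphi}|\psi'(te^{\mathrm i\varphi})|\,dt\,d\varphi. \tag{16}$$

We split this integral into three parts. The part with $t\le t_0$ is at most $\eta$, by (15). Where $t>t_0$ and $|g\circ\psi|\le\tau$, we have $|\psi'|\le\eta|\psi'|^2t$. By injectivity, this part is at most $\eta\pi d^2\le\eta$. The remaining part is mapped injectively into $V$. By Cauchy–Schwarz, it contributes at most $(|V|\,\pi\log(t_1/t_0))^{1/2}$. Since $(\pi-2\eta)d-2\eta\ge\pi(d-\eta)$, we obtain

$$|V|\ge v. \tag{17}$$

*Step 4: proof of (10).* Choose a Lipschitz function $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le C$, equal to $1$ on $D(z_0,d)\setminus K(\rho_j+\eta)$ and to $0$ outside $Y$. Put

$$\omega=\chi\min\{1,(2-\tau|q|)_+\},\qquad E=Y\cap\{|q|<2/\tau\}.$$

Then $\omega=1$ on $V$ and $\omega=0$ outside $E$. Let $\Xi$ be a bounded periodic primitive of $\mathbf 1_{\{\cos\theta<0\}}-\frac12$.

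Regard $\mathrm iq$ as a plane vector field. The derivative of $\arg p$ along it is $1$. The field $\omega\,\Xi(\arg p)\,\mathrm iq$ has compact support, and it is Lipschitz because $q$ vanishes at the zeros of $p$. Integration by parts gives

$$\Big|\int\omega\big(\mathbf 1_{\{\operatorname{Re}p<0\}}-\tfrac12\big)\,dA\Big|\le C\int|\operatorname{div}(\omega\,\mathrm iq)|\,dA\le\frac C\tau+C\int_E|q'|\,dA. \tag{18}$$

Let $n(y)$ be the number of zeros of $p-yp'$ in $D(z_0,d+\eta)$, for $|y|<2/\tau$. We apply Jensen's formula on $D(z_0,d+2\eta)$, and bound $p'$ there by Cauchy's estimate. Since $B(\rho_{j+1})-h(z_0)\le T_{j+1}$,

$$n(y)\le C\big(T_{j+1}+C-\log|1-yg(z_0)|\big).$$

By subharmonicity, the mean of $\log|1-yg(z_0)|$ over $|y|<2/\tau$ is non-negative. The change of variable $y=q(z)$ now gives

$$\int_E|q'|^2\,dA\le\int_{|y|<2/\tau}n(y)\,dA(y)\le CT_{j+1}/\tau^2.$$

Hence (18) is at most $CT_{j+1}^{1/2}/T_j$. Together with (6) and (17), this proves (10).

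*Step 5: proof of (11).* We may assume $H<\infty$. Let $\tilde n(y)$ count the zeros of $p-y$ in $D(z_0,d)$. It is zero if $\log|y|>B(\rho_{j+1})$. Otherwise, by Jensen's formula,

$$\tilde n(y)\le C\big(B(\rho_{j+1})+\log2-\log|p(z_0)-y|\big).$$

The mean of $\log|p(z_0)-y|$ on any circle centred at $0$ is at least $h(z_0)$. Consequently

$$\tau^2\,|V\cap\{h\in I\}|\le\int_{V\cap\{h\in I\}}|g|^2\,dA\le\int_I\int_0^{2\pi}\tilde n(e^{t+\mathrm i\theta})\,d\theta\,dt\le C(H+1)T_{j+1}.$$

Now (11) follows from (6) and (17). ∎

We add these estimates over the shells, using the symmetry of $Z$.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, $\liminf_{\Lambda\to\infty}\Lambda\,a_G(m,\gamma)\ge\pi\ell^2$.*

*Proof*
We keep the notation above. Call $j$ *admissible* if $\delta J\le j<J$, and put $Z_j=Z\cap(K(\rho_{j+1})\setminus K(\rho_j))$. For an admissible $j$, we choose $d$ in Proposition 3 according to the position of $z_0$.

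(a) If $|\operatorname{Im}z_0|\ge1/J$, take $d=(1/J-3\eta)/\sqrt2-3\eta$. Then $Y$ and its mirror image are disjoint subsets of the shell, so the bounds (10) and (11) may be doubled. Here $\sqrt2(d-\eta)\ge(1-2\delta)/J$.

(b) If $|\operatorname{Im}z_0|<1/J$, then $|\operatorname{Im}z|\le2/J$ and $|\operatorname{Re}z|\ge\delta/2$ on $D(z_0,1/J)$. Thus $N_\delta(z)=(1+\delta)|\operatorname{Re}z|$ on that disc, and we may take $d=(1/J-3\eta)/(1+\delta)-3\eta$. Here $d-\eta\ge(1-2\delta)/J$.

Pass to a subsequence along which the following limits exist:

$$a_j=\lim\Lambda|Z_j|,\quad \Delta_j=\lim\frac{\log(T_{j+1}/T_j)}\Lambda,\quad \lambda_j=\lim\frac{\log T_j}\Lambda,\quad b=\lim\frac{\log(H+1)}\Lambda.$$

We may assume that either $\gamma<1$ throughout, in which case the $\lambda_j$ are finite, or $\gamma\ge1$ throughout, in which case $b=0$. We have $\lambda_{j+1}=\lambda_j+\Delta_j$, and (9) gives

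$$\sum_j\Delta_j+\min\{\lambda_J,b\}\le1. \tag{19}$$

Put $e_0=\pi(1-2\delta)^2/J^2$. The error term in (10) is exponentially small in $\Lambda$ if $\Delta_j<\lambda_j$. The same holds for (11) if $\Delta_j<\lambda_j-b$. For admissible $j$ we conclude that

$$2a_j\Delta_j\ge e_0\ \text{ if }\Delta_j<\lambda_j,\qquad\quad a_j\Delta_j\ge e_0\ \text{ if }\Delta_j<\lambda_j-b. \tag{20}$$

By (8), (20) and $a_j\le a$, there is an absolute constant $c_1\in(0,1)$ such that $\lambda_1$ and all admissible $\Delta_j$ are at least $\epsilon:=c_1/(J^2(a+1))$.

We discard three kinds of admissible indices.

1. Those with $\Delta_j\ge\lambda_j$. At each of them $\epsilon\le\lambda_j\le1$ and $\lambda_{j+1}\ge2\lambda_j$. There are at most $1+\log_2(1/\epsilon)$.
2. The index, if any, with $\lambda_j\le b<\lambda_{j+1}$.
3. Those with $0<\lambda_j-b\le\Delta_j$. At each of them $\lambda_j-b$ is at most $1$ and at least doubles, and after the first it is at least $\epsilon$. There are at most $2+\log_2(1/\epsilon)$.

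The number of remaining indices is $J'\ge(1-\delta)J-O(\log J)$, where the implied constant depends only on $a$.

For a remaining index put $y_j=2\Delta_j$ if $\lambda_{j+1}\le b$, and $y_j=\Delta_j$ otherwise. By (20), $a_j\ge e_0/y_j$. The $\Delta_j$ with $\lambda_{j+1}\le b$ sum to at most $\min\{\lambda_J,b\}$, so $\sum y_j\le1$ by (19). The Cauchy–Schwarz inequality gives

$$a\ge\sum a_j\ge e_0J'^2=\pi(1-2\delta)^2(J'/J)^2.$$

The number $a$ does not depend on $J$ or $\delta$. Letting $J\to\infty$ and then $\delta\to0$ gives $a\ge\pi$. ∎

## 4. THE OPTIMAL REGIONS

We remove a thin channel from a region containing $G$, and use a Faber polynomial of what remains. The examples in [8] use a straight channel of constant width. Here the route is dictated by (4), and the widths by the two cases of (20).

We need the following classical bound [14]. Let $K$ be a closed Jordan region whose piecewise smooth boundary has total rotation $\mathcal V$. Let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disc, fixing infinity. Then the Faber polynomial $F_k$, the polynomial part of $\Phi^k$, satisfies

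$$|F_k|\le\mathcal V/\pi\ \text{ on }K,\qquad |F_k-\Phi^k|\le1+\mathcal V/\pi\ \text{ outside }K. \tag{21}$$

The second inequality follows from the first by the maximum principle.

**Theorem 4.1.** *Under the assumptions of Theorem 2.1, $\limsup_{\Lambda\to\infty}\Lambda\,a_G(m,\gamma)\le\pi\ell^2$.*

*Proof*
*Step 1: reductions.* If $\gamma>1$, take a residual polynomial of degree at most $\lfloor m/\lceil\gamma\rceil\rfloor$ for rate $1$, and raise it to the power $\lceil\gamma\rceil$. The values of $\Lambda$ for the two problems differ by $O(1)$. If $H>m$, including the case $\gamma=0$, increase $\gamma$ until $H=m$. This leaves $\Lambda$ unchanged.

We may thus assume $0<\gamma\le1$ and $\log2\le H\le m$. Passing to a subsequence, we have

$$\frac{\log H}{\log m}\to\nu\in[0,1],\qquad \Lambda=(1+\nu+o(1))\log m.$$

Fix a small $\delta>0$, and put $b_1=\max\{\nu-2\delta,0\}$ and $b_2=1-\delta-b_1$. From now on, constants are independent of $m$ and $\gamma$.

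*Step 2: the channel.* The complement of $G$ is connected. So there is a closed Jordan region $\Pi\supset G$ with smooth boundary that omits a point at which $N<\ell+\delta$. Let $z_*$ minimize $N$ on $\partial\Pi$, and put $\ell'=N(z_*)<\ell+\delta$. Let $x_*$ attain the minimum in (4) for $z_*$.

Let $\Gamma$ consist of the *trunk* $[0,x_*]$ followed by the *branch* $[x_*,z_*]$. Either may reduce to a point. Give arc length the weight $1$ on the trunk and $\sqrt2$ on the branch. Then $\Gamma$ has weighted length $\ell'$. Apart from $z_*$, it lies in the symmetric convex set $\{N<\ell'\}\subset\Pi$, so it meets $\partial\Pi$ transversally.

Divide $\Gamma$ into an *inner* part, starting at $0$, and an *outer* part, with weighted lengths in the ratio $2b_1:b_2$. There is no inner part if $b_1=0$. Now $\Gamma$ consists of at most three segments, which do not depend on $m$. We call their endpoints *vertices*. Put

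$$w=\frac{\pi\ell'}{(2b_1+b_2)\log m}.$$

Give each segment a width $W$, obtained from $w$ by doubling if the segment is inner and dividing by $\sqrt2$ if it lies on the branch. Then

$$\pi\int_{\rm inner}\frac{|dz|}W=b_1\log m,\qquad \pi\int_{\rm outer}\frac{|dz|}W=b_2\log m. \tag{22}$$

Let $U$ be the union of the open $W/2$-neighbourhoods of the segments, and let $U^*$ be its mirror image. For large $m$, the set $K=\Pi\setminus U$ is a Jordan region. Its boundary consists of an arc of $\partial\Pi$ and a bounded number of segments and circular arcs, so its total rotation is bounded.

Let $u=\log|\Phi|$ outside $K$ and $u=0$ on $K$. We claim that

$$u\ge\frac{c\,m^{\delta-1}}{\log m}\ \text{ on }\Gamma,\qquad u\le Cm^{-b_2}\ \text{ on the inner part of }U. \tag{23}$$

Comparison with the Green function of the exterior of $\Pi$, followed by Harnack's inequality, gives $u(z_*)\ge cw$. Also $u\le C$ on $\Pi$, because $K$ contains a fixed disc. Outside neighbourhoods of the vertices of radius $O(w)$, the channel consists of rectangles, and $u$ vanishes on their long sides.

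The standard estimates for harmonic measure in a rectangle [9] now apply. On moving a distance $t$ towards $0$ along a centre line, $u$ retains at least the fraction $ce^{-\pi t/W}$ of its value. Over the same distance, its maximum on the part of $U$ behind the cross-section is multiplied by at most $Ce^{-\pi t/W}$. At a vertex, Harnack's inequality and the maximum principle carry these estimates on, with the loss of a constant factor. Thus (23) follows from (22).

*Step 3: the polynomial.* Let $k=\lfloor m/2\rfloor$, and let the constant $C_0$ bound both right-hand sides in (21). Define the real polynomials

$$Q(z)=\big(F_k(z)+2C_0\big)\big(\overline{F_k(\bar z)}+2C_0\big),\qquad P(z)=\frac{Q(z)+e^H}{Q(0)+e^H}. \tag{24}$$

Then $\deg P\le m$ and $P(0)=1$. By (21) and (23), $Q(0)\to+\infty$. We claim that, for large $m$, we have $|P(z)|\le e^{-\gamma}$ in each of the following cases:

(a) $z\in G\setminus(U\cup U^*)$;

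(b) $\operatorname{Re}Q(z)\le0$ and $|Q(z)|^2\le e^H$.

In case (a), $|Q(z)|\le9C_0^2$. In case (b), $|Q(z)+e^H|^2\le e^{2H}+e^H$. So in both cases $|Q(z)+e^H|\le e^H+C$. Since $e^H=1+1/\gamma$ and $\gamma\le1$,

$$e^\gamma(e^H+C)\le e^H+4+3C\le e^H+Q(0),$$

which proves the claim.

*Step 4: only half of the inner part is lost.* Suppose $b_1>0$. Discard the points of $U$ within distance $\sqrt w$ of a vertex; their area is $o(w)$. Tile the rest of the inner part with squares of side $W$, up to an area $O(w^2)$. Put $\tilde u(z)=k(u(z)+u(\bar z))$.

If $z$ lies in a square of the trunk, then $\bar z$ lies in the same square. If $z$ lies in a square of the branch, then $\bar z\in\{N<\ell'\}\setminus U\subset K$. Hence, on every square, (21) and (23) give

$$\log|Q|\le\tilde u+C\le Cm^{\nu-\delta}=o(H).$$

The second condition in (b) therefore holds. We show that the first holds on a fraction $\frac12+o(1)$ of each square, uniformly over the squares.

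Take any sequence of squares with $m\to\infty$, and map each by a similarity onto a fixed unit square in the strip $0<\operatorname{Im}\xi<1$. The functions $\tilde u$ become positive and harmonic on rectangles exhausting the strip, and vanish on its sides. Their values $M$ at the centre of the square tend to infinity, by (23). By the boundary Harnack principle, a subsequence of $\tilde u/M$ converges to a positive harmonic function vanishing on the sides. This limit is not constant.

On compact subsets of the open square, (21) shows that $Q$ eventually has no zeros and that $\log|Q|=\tilde u+O(1)$. For suitable real constants $\theta_m$, the functions $\zeta=(\log Q-\mathrm i\theta_m)/M$ therefore converge locally uniformly to a non-constant analytic function.

Away from the critical points of the limit, we can use $\zeta$ as a local coordinate. The condition $\operatorname{Re}Q\le0$ becomes $\cos(M\operatorname{Im}\zeta+\theta_m)\le0$. This describes parallel bands of density $\frac12$ whose period tends to zero. The Jacobians converge, so the fraction of the square that they occupy tends to $\frac12$. Since the sequence of squares was arbitrary, the convergence is uniform.

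*Step 5: the area.* By Proposition 1, $\Omega=\{|P|\le e^{-\gamma}\}$ is an inclusion region of rate $\gamma$. Up to $o(w)$, the set $U\cup U^*$ has area $w$ per unit of weighted length along the outer part, and $2w$ along the inner part. By Step 4 and symmetry, only half of the latter can be lost. Since $2b_1+b_2\ge1+\nu-3\delta$,

$$|G\setminus\Omega|\le(1+o(1))\,w\ell'\le(1+o(1))\,\frac{\pi(\ell+\delta)^2}{(1+\nu-3\delta)\log m}.$$

Letting $\delta\to0$ completes the proof. ∎

## 5. SUMMARY

For real normal matrices, we have found to first order the least area that an inclusion region for Odir($m$) must omit at a prescribed rate per cycle. The cones of [4] omit half of a disc. At a fixed positive rate this fraction can be reduced to $(1+o(1))/\log m$, and no further. Giving up every requirement on the rate gains only another factor of two. The same lower bounds hold for COdir($m,k$). The results are asymptotic, and they do not identify the best region for a given small $m$.
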